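\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Step}{\mathsf{Step}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Speed-Limited Real-Time Spatiotemporal Tubes\\ with Polynomial Margin among Slower, Overlapping Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct real-time spatiotemporal tubes for prescribed-time reach-avoid-stay tasks in $\R^n$, $n\ge2$, among $n_o$ obstacles that may overlap and move adversarially. Their number is known, as are bounds on their size and a bound $V$ on their speed. The tube has constant radius and speed at most $v$. It needs a margin $D$: the obstacles start farther than $D$ away, and the tube may stray by $D$ from a nominal path of speed at most $V$. For every fixed ratio $v/V>1$, a margin polynomial in $n_o$ suffices. Once $v/V$ exceeds an absolute constant, a linear margin suffices for $n\ge3$. For $n=2$, a margin of order $n_o^{1+\varepsilon}$ suffices once $v/V$ exceeds a constant depending on $\varepsilon$. Conversely, for every fixed dimension and speed ratio the margin must be linear in $n_o$ up to a polylogarithmic factor, and the exponent must diverge as $v/V\to1$. A closed-form controller transfers the guarantees to unknown pure-feedback systems with positive definite gains, provided the target contains the margin or its surroundings are free at the deadline.
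\end{abstract}

\section{Introduction}
A temporal reach-avoid-stay (T-RAS) task asks a system to be in a target at a given time without touching a moving unsafe set. The task is hardest when the obstacles are numerous and unpredictable, since they can then form walls and cages. A useful guarantee must say in advance how much speed and how much room are enough.

Reactive methods such as potential fields \cite{khatib} and barrier functions \cite{ames} do not by themselves ensure arrival. Matveev, Hoy and Savkin \cite{matveev} prove safety and progress among moving obstacles that remain well spaced. The recent planner \cite{sando} certifies trajectories by inflating each obstacle to its reachable set.

Funnel controllers \cite{irs,br} keep an unknown system inside a prescribed moving region. The spatiotemporal tube (STT) method \cite{offline} shapes this region offline, from known obstacle trajectories, so that it solves the task. Das, Upadhyay and Jagtap \cite{source} generate the tube online. Their main theorem \cite[Theorem 4.1]{source} deduces the T-RAS property from a tube theorem \cite[Theorem 3.2]{source}, which has three limitations. It assumes that the generated center is far from all obstacles at the deadline, which cannot be checked beforehand. It gives no a priori bound on the speed of the tube, and hence none on the input. Finally, its avoidance proof treats one obstacle at a time. Without a further hypothesis no safe tube need exist (Proposition~\ref{prop:ring}), and the authors note that their method is incomplete.

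The closest results that allow arbitrary overlap come from pursuit games. Chernous'ko \cite{chernousko} showed that any speed advantage lets an evader avoid finitely many pursuers while staying near a ray; see also \cite{lions}. These strategies use one length scale per pursuer, so the room they need grows at least exponentially with the number $n_o$ of pursuers. Balister, Bollob\'as, Narayanan and Shaw \cite{bbns} showed that a sufficiently fast robber evades $\exp(c\log L/\log\log L)$ cops on the $L\times L$ grid, which corresponds to room $n_o^{O(\log\log n_o)}$. Gillott \cite{gillott} has since improved the bounds for that planar grid game.

This paper replaces the conditional guarantee of \cite{source} by one that holds for all obstacle motions of speed at most $V$, given an initial clearance $D$ and room $D$ around a nominal path. The tube has speed at most $v$. The contributions are as follows.
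\begin{itemize}
\item For $n\ge2$ and every fixed $v/V>1$, an explicit real-time tube with $D$ polynomial in $n_o$. For a large constant ratio, $D$ is linear if $n\ge3$ and of order $n_o^{1+\varepsilon}$ if $n=2$, where the ratio depends on $\varepsilon$ (Theorem~\ref{thm:tube}).
\item A T-RAS theorem for the systems of \cite{source}. If the target contains the margin, the output stays in it safely forever, even while obstacles move through it (Theorem~\ref{thm:main}).
\item Lower bounds for all deterministic causal strategies. In each dimension and at each fixed speed ratio, $D$ is at least of order $n_o/\mathrm{polylog}\,n_o$ (Theorem~\ref{thm:lower}). The exponent of any polynomial bound diverges as $v/V\to1$ (Theorem~\ref{thm:slow}).
\end{itemize}

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $[a;b]$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm, and $\B(c,\rho)$ for the closed ball of center $c$ and radius $\rho$. A curve has speed at most $v$ if it is $v$-Lipschitz. Throughout, $n\ge2$.

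\subsection{System Definition}
As in \cite{source}, the plant is
\begin{equation}\label{eq:sys}
\dot x_k=f_k(\overline x_k)+g_k(\overline x_k)x_{k+1}+w_k(t),\quad k\in[1;N],\qquad x_{N+1}=u,\qquad y=x_1,
\end{equation}
with $x_k\in\R^n$, $\overline x_k=(x_1,\dots,x_k)$, and unknown bounded measurable disturbances $w_k$.

\begin{assumption}\label{as:lip}
The unknown maps $f_k$ and $g_k$ are locally Lipschitz.
\end{assumption}
\begin{assumption}\label{as:pd}
There are unknown constants $\underline g_k>0$ with $z^\top g_k(\overline x_k)z\ge\underline g_k\|z\|^2$ for all $z$ and $\overline x_k$.
\end{assumption}

\subsection{Problem Formulation}
\begin{assumption}\label{as:obs}
The unsafe set satisfies $\U(t)\subseteq\bigcup_{j=1}^{n_o}\B(o^{(j)}(t),R)$, where each $o^{(j)}$ has speed at most $V$. The numbers $n_o\ge1$, $R>0$ and $V>0$ are known.
\end{assumption}
The obstacles may overlap, change shape and react to the system. The distance to an obstacle always means the distance to $o^{(j)}$.

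\begin{definition}
Given an initial set $\So$, a target $\T$ and a time $t_c>0$, the output satisfies the \emph{T-RAS task} if $y(0)\in\So$, $y(t_c)\in\T$ and $y(t)\notin\U(t)$ on $[0,t_c]$. It does so \emph{persistently} if also $y(t)\in\T\setminus\U(t)$ for all $t\ge t_c$.
\end{definition}

\begin{problem}
Given a speed limit $v$, use only present and past obstacle positions to build a tube $\Gamma(t)=\B(\sigma(t),\rho)$, with $\sigma$ of speed at most $v$, such that every output inside $\Gamma$ satisfies the task. Then find a model-free law that keeps $y$ inside $\Gamma$.
\end{problem}

\section{Designing Spatiotemporal Tube (STT)}
Fix a starting point $\sigma(0)=s$, a radius $\rho>0$, and a nominal path $p:[0,\infty)\to\R^n$ of speed at most $V$ with $p(0)=s$. We consider three regimes, each with its own \emph{margin} $D$:
\begin{equation}\label{eq:D}
\begin{array}{lll}
\text{(A)} & n\ge2,\ \ \delta:=1-V/v>0, & D=8(R+\rho)\,(2n_o)^{19/\sqrt\delta};\\[3pt]
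\text{(B)} & n\ge3,\ \ v\ge C_0V, & D=C_0(R+\rho)\,n_o;\\[3pt]
\text{(C)} & n=2,\ \ \varepsilon>0,\ \ v\ge C_\varepsilon V,\quad & D=C_\varepsilon(R+\rho)\,n_o^{1+\varepsilon}.
\end{array}
\end{equation}
The constant $C_0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. Both are fixed in the proof of Theorem~\ref{thm:tube}.

\begin{assumption}\label{as:start}
One of the regimes in \eqref{eq:D} holds, and $\|o^{(j)}(0)-s\|>D$ for all $j$.
\end{assumption}

In this section time is scaled so that $v=1$. The center moves at unit speed along a polygonal line. At any instant, $\mu(\lambda)$ denotes the number of obstacles within distance $\lambda$ of $\sigma$.

Both constructions are recursive: a maneuver at one scale leaves fewer obstacles to the next. Multiscale evasion of this kind is used in \cite{bbns}. The difficulty is that losing a fixed fraction of speed at each scale would make the required speed depend on $n_o$. We therefore charge lost time to the obstacles that cause it, an idea also found in G\'acs's solution of the angel problem \cite{gacs}.

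\subsection{Any Speed Advantage}
In regime (A) we have $V=1-\delta$. Set
\[
\theta=\frac\delta2,\qquad B=\frac{70}\delta,\qquad H=\frac{322}{\delta^2}\,\mathrm e^{\pi/\sqrt\theta},\qquad Q=\frac{12H}\delta,\qquad \ell_k=(R+\rho)Q^k .
\]
For a unit vector $b$ we define a routine $\Move_k(b)$. It is \emph{aimed at} a point $z$ if $b$ points from $\sigma$ to $z$; any $b$ will do if $z=\sigma$.

$\Move_0(b)$ travels in direction $b$ for time $\ell_0$. For $k\ge1$, put $\ell=\ell_{k-1}$. Then $\Move_k(b)$ repeatedly applies the first applicable rule below.
\begin{enumerate}
\item \emph{Stop}, if it has run for time at least $\ell_k$ and $\mu(B\ell)<2^{k-1}$.
\item \emph{Loop}, if it has not looped yet and the warning set
\[
G=\{j:\ \|o^{(j)}-\sigma\|\le B\ell,\ \ b^\top(o^{(j)}-\sigma)\ge10\ell\}
\]
has at least $2^{k-1}$ elements.
\item \emph{Advance}, by executing $\Move_{k-1}(b)$.
\end{enumerate}
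To describe the loop, measure time and position from its start, take a unit vector $b^\perp$ orthogonal to $b$, and let
\[
c(t)=\Big(1-\frac{3\delta}4\Big)t\,\big(-b\cos\phi(t)+b^\perp\sin\phi(t)\big),\qquad
\phi(t)=\min\Big\{\pi,\ \sqrt\theta\,\ln\max\{1,t/t_1\}\Big\},
\]
where $t_1=320\ell/\delta^2$. The loop executes moves of level $k-1$, each aimed at the current point of $c$, until one ends with $\phi=\pi$.

Thus the center backs away from the group $G$, passes it on a logarithmic spiral, as in \cite{chernousko}, and resumes its course ahead of it. The group is a majority of the obstacles that matter at level $k$, so one loop halves their number.

Call an instant \emph{$k$-clear} if $\mu(B\ell_i)<2^i$ for all $0\le i<k$.

\begin{lemma}\label{lem:move}
Suppose $\Move_k(b)$ starts at a $k$-clear instant with $m:=\mu(5\ell_k)<2^k$. Then:
\begin{enumerate}
\item[(i)] it lasts a time $T\in[\ell_k,2\ell_k]$ and ends at a $k$-clear instant;
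\item[(ii)] its displacement differs from $Tb$ by at most $\theta\ell_k m/2^k$, and hence by at most $\theta T$;
\item[(iii)] every obstacle stays farther than $\ell_0$ from $\sigma$.
\end{enumerate}
\end{lemma}

We record a consequence of (i) and (ii). Suppose the move is aimed at the current point of a curve of speed at most $1-\theta$, and let $\zeta$ and $\zeta'$ be the distances from $\sigma$ to the moving point before and after. Then
\begin{equation}\label{eq:chase}
\zeta'\le|\zeta-T|+\theta T+(1-\theta)T\le\max\{\zeta,4\ell_k\}.
\end{equation}

\begin{proof}
We use induction on $k$. For $k=0$ we have $m=0$, the move is straight, and all distances stay above $3\ell_0$.

Let $k\ge1$, let the move start at time $0$, and let $S$ be the set of the $m$ obstacles. Relative speeds are at most $2$. Up to time $2\ell_k$, obstacles outside $S$ therefore stay farther than $\ell_k\ge B\ell$ and enter no count. Call $0$ and the end times of the level-$(k-1)$ moves \emph{checkpoints}.

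\emph{Step 1: the hypothesis for level $k-1$ holds at every checkpoint $t\le2\ell_k$.} Assume this for the earlier checkpoints. Then $t$ is $(k-1)$-clear, and it remains to show that $\mu(5\ell)<2^{k-1}$. Let $\xi_j=b^\top(o^{(j)}-\sigma)$. By (ii), an advance of duration $T'$ lowers every $\xi_j$ by at least
\begin{equation}\label{eq:lead}
(1-\theta)T'-(1-\delta)T'=\theta T'.
\end{equation}

Suppose first that no loop started before $t$, and put $\tau=30\ell/\delta$. If $t\le\tau$, the obstacles now within $5\ell$ were within $5\ell+2\tau\le B\ell$ at time $0$. There are fewer than $2^{k-1}$ of them, because time $0$ is $k$-clear. If $t>\tau$, take a checkpoint $t'$ with $\tau\le t-t'\le\tau+2\ell$. At $t'$ these obstacles were within $9\ell+2\tau\le B\ell$, and by \eqref{eq:lead} they had $\xi_j\ge-5\ell+\theta\tau=10\ell$. So they belonged to the warning set. No loop started at $t'$, and again there are fewer than $2^{k-1}$.

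Now suppose a loop has started, with warning set $G\subseteq S$. Since $|S\setminus G|<2^{k-1}$, it suffices to show that all of $G$ is farther than $5\ell$. Use the coordinates of the loop, with time $t''$. The curve $c$ has speed at most
\[
(1-3\delta/4)\sqrt{1+\theta}\le(1-3\delta/4)(1+\delta/4)\le1-\theta,
\]
so \eqref{eq:chase} gives $\|\sigma-c\|\le4\ell$ at the checkpoints of the loop. For $j\in G$,
\[
b^\top(o^{(j)}-c)\ge10\ell\quad(t''\le t_1),\qquad
\|c\|-\|o^{(j)}\|\ge\delta t''/4-B\ell\ge10\ell\quad(t''\ge t_1).
\]
Hence $G$ is at distance at least $6\ell$ at these checkpoints. When the loop ends, $c$ is a positive multiple of $b$, so $\xi_j\le-6\ell$ for $j\in G$. By \eqref{eq:lead} this persists at all later checkpoints.

\emph{Step 2: duration.} The loop lasts at most $t_1\mathrm e^{\pi/\sqrt\theta}+2\ell\le H\ell$. The checkpoints up to time $2\ell_k$ at which the three rules are consulted form at most two runs, separated by the loop. Within a run, $\xi_j$ drops by at least $\theta\ell$ from each to the next. A given obstacle is thus within $B\ell$ at no more than $2(2B/\theta+1)\le H$ of them. Summing over these checkpoints,
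\begin{equation}\label{eq:sum}
\sum\mu(B\ell)\le Hm .
\end{equation}
In particular, fewer than $2H$ of them have $\mu(B\ell)\ge2^{k-1}$. The move therefore stops by time $\ell_k+2\ell+4H\ell+H\ell<2\ell_k$. The final instant is $(k-1)$-clear by Step 1, and $k$-clear by the stopping rule. This proves (i), and (iii) is inherited from level $k-1$.

\emph{Step 3: displacement.} By (ii) at level $k-1$ and \eqref{eq:sum}, the advances contribute an error of at most $\theta\ell Hm/2^{k-1}$. The loop contributes at most $2H\ell$, and occurs only if $m\ge2^{k-1}$. The total is at most $6H\ell m/2^k=\theta\ell_km/2^k$.
\end{proof}

\subsection{A Large Constant Speed Ratio}
In regime (B) put $d=2$ and $\alpha=1$. In regime (C) put $d=1$ and $\alpha=1/(1+\varepsilon)$. Let $\beta=(\alpha+d)/2$, so that $\alpha\le1$ and $\alpha<\beta<d\le n-1$. Let $P$ be a positive multiple of $16$, fixed in \eqref{eq:const}. The unit of length is fixed in the proof of Theorem~\ref{thm:tube}.

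For a scale $\ell$ and a vector $a$ with $\ell\le\|a\|\le2\ell$, we define a routine $\Step(a,\ell)$. Let $\sigma_0$ be its starting point, $S$ the set of obstacles then within $10\ell$, and $m=|S|$.
\begin{enumerate}
\item \emph{Straight} ($m=0$): travel straight to $\sigma_0+a$.
\item \emph{Split} ($0<m\le\ell^\alpha$): execute $\Step(a/2,\ell/2)$ twice.
\item \emph{Detour} ($m>\ell^\alpha$): proceed as follows.
\end{enumerate}
Put $h=\ell/P$ and take orthonormal vectors $b_1,\dots,b_d$ orthogonal to $a$. The \emph{candidates} are the points $q=\sigma_0+a+h\sum_iz_ib_i$ with integers $|z_i|\le P/16$. Using the current obstacle positions, score them by
\[
A(q)=\#\{j\in S:\operatorname{dist}(o^{(j)},[\sigma_0,q])\le12h\},\qquad
E(q)=\sum_{j\in S}\max\{h,\|o^{(j)}-q\|\}^{-\beta}.
\]
Choose $q$ with both scores at most three times their averages over the candidates; one exists by Markov's inequality. Cut $[\sigma_0,q]$ into $J=\lceil4\|q-\sigma_0\|/(7h)\rceil$ equal pieces by points $q_0=\sigma_0,\dots,q_J=q$. The pieces have length in $[5h/4,7h/4]$, and $J\le1.7P$ because $\|q-\sigma_0-a\|\le\ell/8$. For $i=1,\dots,J$, execute $\Step(q_i-\sigma,h)$, where $\sigma$ is the current center.

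Splitting costs no time. A detour is taken only where obstacles are dense, and it leaves most of them aside.

\begin{lemma}\label{lem:fan}
There is $C_1\ge1$, depending only on $\alpha$ and $d$, with the following property. Suppose that at the start of a detour, for every $\lambda>0$, at most $c_1\lambda^\alpha+c_2\lambda^\beta$ obstacles of $S$ are within $\lambda$ of $\sigma_0$. Then
\[
A(q)\le C_1(c_1h^\alpha+c_2h^\beta),\qquad E(q)\le C_1m\ell^{-\beta}.
\]
\end{lemma}
\begin{proof}
There are at least $(P/8)^d$ candidates, and a set of diameter $\Delta$ contains at most $(\Delta/h+1)^d$ of them.

Consider an obstacle at distance $\lambda\in(24h,10\ell]$ from $\sigma_0$. If it is counted in both $A(q)$ and $A(q')$, the angle $\psi$ between the two segments has $\sin\psi\le24h/\lambda$. The triangle $\sigma_0qq'$ has height at least $\ell$ over the side $qq'$, so computing its area gives $\|q-q'\|\le5\ell\sin\psi$. The obstacle is therefore counted for at most $(130\ell/\lambda)^d$ candidates, a fraction of at most $(1040h/\lambda)^d$. Grouping the obstacles by dyadic distance, the average of $A$ is at most a constant times
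\[
\sum_{i\ge0}2^{-id}\big(c_1(2^ih)^\alpha+c_2(2^ih)^\beta\big).
\]
This gives the first bound, since $\alpha<\beta<d$.

For $\lambda\ge h$, the fraction of candidates within $\lambda$ of any point is at most $(24\lambda/\ell)^d$. Summing $\lambda^{-\beta}(\lambda/\ell)^d$ over dyadic $\lambda\in[h,\ell]$ shows that each obstacle contributes $O(\ell^{-\beta})$ to the average of $E$.
\end{proof}

Set $K=9C_1$ and $\Lambda=3C_1K$, and choose $P$ so large that
\begin{equation}\label{eq:const}
169\,C_1\Lambda P^{\alpha-\beta}\le1,\qquad P\ge800\,(20\Lambda)^{1/\alpha}.
\end{equation}
Call $\Step(a,\ell)$ \emph{admissible} if $\ell\le\|a\|\le2\ell$ and, at its start,
\begin{equation}\label{eq:pre}
m\le\Lambda\ell^\alpha,\qquad \mu(\lambda)\le K\max\{2\lambda^\alpha,\ \Lambda\ell^{\alpha-\beta}\lambda^\beta\}\quad(0<\lambda\le\ell).
\end{equation}

\begin{lemma}\label{lem:step}
Let $V\le1/(4P)$ and let $\Step(a,\ell)$ be admissible. Then:
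\begin{enumerate}
\item[(i)] all steps nested in it are admissible, it lasts at most $4\ell$, and it ends within $\ell/4$ of $\sigma_0+a$;
\item[(ii)] at its end, $\mu(\lambda)\le K\max\{2\lambda^\alpha,\ m(\lambda/\ell)^\beta\}$ for $0<\lambda\le\ell$;
\item[(iii)] it lasts at most $2\ell+480\,m^{1/\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a time $4\ell$ after the start, each obstacle moves at most $h=\ell/P$, and those outside $S$ stay farther than $5\ell$ from $\sigma$. In particular, the obstacle set of a nested step starting in this period is contained in $S$. All claims follow at once for a straight step. If $\ell<\Lambda^{-1/\alpha}$, then \eqref{eq:pre} forces $m=0$. We may therefore use induction and assume the lemma at all scales up to $\ell/2$.

Two observations apply to both remaining cases. The first substep inherits the second condition in \eqref{eq:pre}, because $\ell^{\alpha-\beta}$ increases as $\ell$ decreases. Each later substep obtains that condition from (ii) for its predecessor.

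\emph{Claims (i) and (ii) for a split.} Each half sees at most $m\le2(\ell/2)^\alpha$ obstacles, so both are admissible. Their durations and errors add, which gives (i). For $\lambda\le\ell/2$, claim (ii) for the second half gives $\mu(\lambda)\le2K\lambda^\alpha$. For $\ell/2<\lambda\le\ell$ we have $\mu(\lambda)\le m\le2\lambda^\alpha$.

\emph{Claims (i) and (ii) for a detour.} By \eqref{eq:pre}, Lemma~\ref{lem:fan} applies with $c_1=2K$ and $c_2=K\Lambda\ell^{\alpha-\beta}$. By \eqref{eq:const},
\[
A(q)\le C_1K(2+\Lambda P^{\alpha-\beta})h^\alpha\le\Lambda h^\alpha .
\]
Let $m_i$ be the number of obstacles of the $i$th substep. Suppose the first $i-1$ substeps are admissible and end by time $4\ell$. Then the $i$th starts within $h/4$ of $q_{i-1}$, so its vector has length in $[h,2h]$. Each of its obstacles was within $10h+h/4+h<12h$ of $q_{i-1}$ when the detour began. Hence $m_i\le A(q)\le\Lambda h^\alpha$, and the substep is admissible.

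A point lies within $12h$ of at most $20$ of the division points, so $m_1+\dots+m_i\le20\Lambda h^\alpha$. By (iii) at scale $h$, and since $\alpha\le1$, the first $i$ substeps last at most
\[
2hJ+480\,(20\Lambda)^{1/\alpha}h\le3.4\,\ell+0.6\,\ell=4\ell .
\]
This closes the induction on $i$. The final error is at most $\ell/8+h/4\le\ell/4$, which proves (i).

By the bound on $E(q)$, for $\lambda\ge h$ at most $C_1m(\lambda/\ell)^\beta$ obstacles of $S$ were initially within $\lambda$ of $q$. For $h\le\lambda\le\ell$, an obstacle that ends within $\lambda$ of $\sigma$ was initially within $3\lambda$ of $q$. So $\mu(\lambda)\le Km(\lambda/\ell)^\beta$ at the end. The obstacles of the last substep were initially within $13h$ of $q$, so $m_J\le169C_1\Lambda P^{\alpha-\beta}h^\alpha\le h^\alpha$. Claim (ii) for that substep then gives $\mu(\lambda)\le2K\lambda^\alpha$ for $\lambda\le h$.

\emph{Claim (iii).} We use a covering argument of Calder\'on--Zygmund type. Unfold all splits until only straight steps and detours remain. Let their scales be $\ell_{(1)},\ell_{(2)},\dots$ in order of execution, and put $\xi_i=\sum_{i'<i}\ell_{(i')}$. The scales add up to $\ell$, and all the vectors are positive multiples of $a$.

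By (i), during the $i$th of these steps the center gains at least $3\ell_{(i)}/4$ in the direction of $a$, while an obstacle moves at most $\ell_{(i)}/4$. If steps $i<i'$ share an obstacle, it follows that
\[
\tfrac12(\xi_{i'}-\xi_i)\le10(\ell_{(i)}+\ell_{(i')}).
\]
Thus the intervals $I_i=[\xi_i-20\ell_{(i)},\xi_i+20\ell_{(i)}]$ and $I_{i'}$ meet.

Among the intervals of the detours, select disjoint ones greedily in order of decreasing length. Their threefold enlargements cover all these intervals, and hence the disjoint intervals $[\xi_i,\xi_i+\ell_{(i)})$ of all detours. The selected detours have disjoint obstacle sets inside $S$, of sizes greater than $\ell_{(i)}^\alpha$. Therefore
\[
\sum_{\text{detours}}\ell_{(i)}\le120\sum_{\text{selected}}\ell_{(i)}\le120\Big(\sum_{\text{selected}}\ell_{(i)}^\alpha\Big)^{1/\alpha}\le120\,m^{1/\alpha}.
\]
A straight step lasts at most $2\ell_{(i)}$ and a detour at most $4\ell_{(i)}$, so (iii) follows.
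\end{proof}

\subsection{Guarantees for the Tube}
The tube is obtained by repeating a top-level routine, always directed at the current point of $p$.

\begin{theorem}\label{thm:tube}
Under Assumptions~\ref{as:obs} and~\ref{as:start}, the routines above generate causally a tube $\Gamma(t)=\B(\sigma(t),\rho)$, $t\ge0$, with $\sigma(0)=s$ and the following properties.
\begin{enumerate}
\item[(i)] It follows the nominal path: $\|\sigma(t)-p(t)\|\le D$ for all $t\ge0$.
\item[(ii)] It is safe: $\Gamma(t)\cap\U(t)=\emptyset$ for all $t\ge0$.
\item[(iii)] Its radius is constant and its center has speed at most $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim (iii) holds by construction.

\emph{Regime (A).} Let $k=\lfloor\log_2n_o\rfloor+1$ and repeat $\Move_k$, aimed at $p$. Since
\[
\log_2Q\le12+3\log_2(1/\delta)+6.5/\sqrt\delta\le19/\sqrt\delta,
\]
we have $8\ell_k\le D$. Time $0$ is $k$-clear by Assumption~\ref{as:start}, and always $m\le n_o<2^k$. So Lemma~\ref{lem:move} applies to every move, and its part (iii) gives (ii). By \eqref{eq:chase}, $\|\sigma-p\|\le4\ell_k$ between moves, and hence $\|\sigma-p\|\le8\ell_k$ at all times.

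\emph{Regimes (B) and (C).} Let $C_0$, respectively $C_\varepsilon$, be $10P\Lambda^{1/\alpha}$. Then $V\le1/(4P)$. Choose the unit of length so that $R+\rho=\Lambda^{-1/\alpha}/P$, and put $\ell=n_o^{1/\alpha}$, so that $D=10\ell$. Repeat $\Step(a,\ell)$, with $a$ of length $\ell$ pointing from $\sigma$ to $p$.

Always $m\le n_o=\ell^\alpha$. The first step is thus admissible by Assumption~\ref{as:start}, and each later one by Lemma~\ref{lem:step}(ii). A step with substeps has scale at least $\Lambda^{-1/\alpha}$, so every executed step has scale at least $R+\rho$. All motion occurs in straight steps, during which every obstacle is farther than five times the scale. This proves (ii).

A top-level step changes $\zeta=\|\sigma-p\|$ to at most $|\zeta-\ell|+\ell/2$. Hence $\zeta\le2\ell$ between steps and $\zeta\le7\ell$ at all times, which proves (i).
\end{proof}

\begin{remark}
The routines read only the current positions of obstacles within $D$ of $\sigma$. They use neither velocities nor identities. In the original units, decisions are at least $(R+\rho)/v$ apart in time. The recursion has depth $O(\log n_o)$, so for fixed $n$, $\delta$ and $\varepsilon$ each decision takes $O(n_o\log n_o)$ operations.
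\end{remark}

\section{Controller Design}
Choose $s$, a point $\eta$, and $\rho$ such that $\B(s,\rho)\subseteq\So$. Let $p$ run from $s$ straight to $\eta$ at speed $V$ and then rest. We treat two kinds of target.
\begin{itemize}
\item[(T1)] \emph{A target that obstacles may enter at any time:} $\B(\eta,D+\rho)\subseteq\T$ and $\|\eta-s\|\le Vt_c$. We use the tube of Theorem~\ref{thm:tube}.
\item[(T2)] \emph{A small target that is free at the deadline:} $\B(\eta,\rho)\subseteq\T$, $\|\eta-s\|+D\le Vt_c$, and $\|o^{(j)}(t_c)-\eta\|>3D$ for all $j$. We use that tube until $t_c-D/V$. Then $\sigma$ moves with constant velocity to reach $\eta$ at $t_c$, and rests.
\end{itemize}
Since $V$ is only an upper bound, any $t_c>0$ can be met by increasing $V$ and $v$ in proportion. This leaves $D$ unchanged.

The controller is a standard funnel cascade of the type used in \cite{irs,br,source}.

\textbf{Stage $1$.} Put $r_1=\sigma$ and $\gamma_1=\rho$.

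\textbf{Stage $k\in[2;N]$.} Choose a constant $\gamma_k>\|x_k(0)-r_k(0)\|$.

At every stage, with any gain $\kappa_k>0$, set
\begin{equation}\label{eq:law}
e_k=\frac{x_k-r_k}{\gamma_k},\qquad r_{k+1}=-\frac{\kappa_ke_k}{1-\|e_k\|^2},\qquad u=r_{N+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:start} hold, and let $\|y(0)-s\|<\rho$. Under (T1) or (T2), the closed loop \eqref{eq:sys}, \eqref{eq:law} has a global solution with bounded state and input, and $y$ satisfies the T-RAS task. Under (T1) it does so persistently.

Suppose also that $f_k$ and $g_k$ are bounded uniformly in $x_1$ on bounded sets of their other arguments. Then $\|u\|$ has a bound depending only on the plant, the disturbance bounds, $v$, and the numbers $\gamma_k$, $\kappa_k$, $\|e_k(0)\|$. In particular, this bound is independent of $n_o$ and of the obstacle motion.
\end{theorem}
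\begin{proof}
\emph{Step (i): the tube solves the task.} Under (T1), $p(t)=\eta$ for $t\ge t_c$. By Theorem~\ref{thm:tube}, $\Gamma$ is always safe and lies in $\T$ from $t_c$ on. Under (T2), $p=\eta$ at time $t_c-D/V$. On $[t_c-D/V,t_c]$ the center is therefore within $D$ of $\eta$ and has speed at most $V$, while all obstacles are farther than $2D$ from $\eta$. As $D\ge R+\rho$, the tube is safe up to $t_c$, and $\Gamma(t_c)\subseteq\T$. In both cases $\sigma$ is bounded and $v$-Lipschitz.

\emph{Step (ii): error bounds.} On the open set where all $\|e_k\|<1$, the closed loop has a unique maximal Carath\'eodory solution, defined on some $[0,\tau_{\max})$. Suppose that on this interval $r_k$ is bounded and Lipschitz and $x_1,\dots,x_{k-1}$ are bounded. This is true for $k=1$. Then $x_k$ is bounded, and
\[
\gamma_k\dot e_k=g_kr_{k+1}+\varphi_k,\qquad \varphi_k=f_k+g_k(x_{k+1}-r_{k+1})+w_k-\dot r_k .
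\]
The vector $x_{k+1}-r_{k+1}$ has norm below $\gamma_{k+1}$ for $k<N$ and vanishes for $k=N$. So $\|\varphi_k\|\le\Phi_k$ for some constant $\Phi_k$, and by Assumption~\ref{as:pd},
\[
\gamma_ke_k^\top\dot e_k\le\Phi_k-\kappa_k\underline g_k\frac{\|e_k\|^2}{1-\|e_k\|^2}\quad\text{almost everywhere.}
\]
Hence $\|e_k\|^2\le\max\{\|e_k(0)\|^2,\ \Phi_k/(\Phi_k+\kappa_k\underline g_k)\}<1$. It follows that $r_{k+1}$ and $\dot e_k$ are bounded, so $r_{k+1}$ is Lipschitz. By induction this holds at all stages.

\emph{Step (iii): conclusion.} The state is bounded and all errors stay away from the unit sphere, so $\tau_{\max}=\infty$ and $y(t)\in\Gamma(t)$ for all $t$. Under the additional hypothesis, each $\Phi_k$ depends only on the listed quantities, and so does the bound on $u$.
\end{proof}

\section{Case Studies: Three Adversarial Environments}
We now show that a margin is needed, and how large it must be.

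\begin{definition}
A margin $D$ is \emph{insufficient} if $n_o$ balls of radius $R$, initially all farther than $D$ from the origin, have a strategy of speed at most $V$ that hits every output with speed at most $v$ and $\|y(0)\|\le D$.
\end{definition}
The strategies below always fix the obstacle motion for a positive time ahead, using past values of $y$. They can therefore be played against any deterministic causal controller, even one that knows the plant.

An insufficient margin fails in two ways. An initial clearance of $D$ does not ensure safety. Also, no initial clearance lets the output remain safely in a ball of radius $D$ forever, because the obstacles can first take up their positions around that ball.

\subsection{A Closing Ring}
\begin{proposition}\label{prop:ring}
For $n=2$ and any $v$, every $D<Rn_o/\pi$ is insufficient.
\end{proposition}
\begin{proof}
Equally spaced obstacles cover the circle of radius $Rn_o/\pi$. Contract it to the origin at speed $V$. Every continuous curve that starts inside meets the circle.
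\end{proof}
The obstacles can disperse again before $t_c$. So no hypothesis on their positions at the deadline alone can guarantee a safe tube.

\subsection{Obstacles That Extrapolate}
A closed shell of radius $D$ needs about $(D/R)^{n-1}$ obstacles. Against a bounded speed, nearly linearly many are enough in every dimension. The proof uses the classical square-sum bound for second differences of a Lipschitz function (compare \cite{dorronsoro}), which we derive directly.

\begin{theorem}\label{thm:lower}
Fix $n$ and $\omega=v/V\ge1$. There is $c>0$ such that, for all large $n_o$, some margin
\[
D\ge c\,R\,n_o/(\ln n_o)^{288n\omega^2}
\]
is insufficient.
\end{theorem}
\begin{proof}
Scale so that $R=V=1$, and let $T=2^L$ for an integer $L\ge0$. Extend $y(0),y(1),\dots,y(2T)$ by constants to all integer times. Put
\[
\Delta_k(t)=y(t)-y(t-2^k),\qquad \chi_k(t)=\Delta_k(t)-\Delta_k(t-2^k),\qquad E_k=4^{-k}\sum_{t\in\Z}\|\Delta_k(t)\|^2 .
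\]
Since $\Delta_{k+1}(t)=\Delta_k(t)+\Delta_k(t-2^k)$, the parallelogram law gives
\[
4^{-k}\sum_{t\in\Z}\|\chi_k(t)\|^2=4(E_k-E_{k+1}).
\]
Sum over $k$ and use $E_0\le2T\omega^2$. Some $t^*\in[T+1;2T]$ then satisfies
\[
\sum_{k=0}^L4^{-k}\|\chi_k(t^*)\|^2\le8\omega^2 .
\]
Let $a=1/(6\sqrt n)$. Obtain $z_k\in\Z^n$ by rounding each coordinate of $\chi_k(t^*)/(a2^k)$ toward zero. Then
\begin{equation}\label{eq:code}
\sum_{k=0}^L\|z_k\|_1\le\sum_{k=0}^L\|z_k\|^2\le M:=288n\omega^2 .
\end{equation}
At most $(2n(L+1)+1)^M$ integer sequences satisfy \eqref{eq:code}. The point
\begin{equation}\label{eq:guess}
\hat y_k=2y(t^*-2^k)-y(t^*-2^{k+1})+a2^kz_k
\end{equation}
is within $2^k/6$ of $y(t^*)$. Let $\hat y_{L+1}$ be a point of the lattice $2aT(\Z+\frac12)^n$ within $T/6$ of $y(t^*)$. All points of this lattice have norm at least $T/6$. Put $D=T/7$. If $\|y(0)\|\le D$, then $\|\hat y_{L+1}\|\le3\omega T$.

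Use one obstacle for each possible label, consisting of a time $t^*\in[T+1;2T]$, a sequence satisfying \eqref{eq:code}, and a lattice point of norm at most $3\omega T$. There are at most $C2^L(L+1)^M$ labels, where $C$ depends only on $n$ and $\omega$.

An obstacle first waits at its lattice point. At time $t^*-2^k$, for $k=L,\dots,0$, it evaluates \eqref{eq:guess} with its own label and heads there at unit speed, stopping on arrival. For the correct label, $\|\hat y_k-\hat y_{k+1}\|\le2^{k-1}$, so each point is reached before the next update. At time $t^*$ this obstacle is within $1/6$ of $y(t^*)$, which is a collision.

Finally, take the largest $L$ with $C2^L(L+1)^M\le n_o$, and let surplus obstacles duplicate others.
\end{proof}

\subsection{Obstacles Almost as Fast as the System}
\begin{theorem}\label{thm:slow}
Let $0<\delta\le1/(384n^2)$, $v\le V/(1-\delta)$ and $n_o\ge2n$. Then the margin
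\[
D=R\,(128n^2\delta)^{-\lfloor\log_{2n}n_o\rfloor}
\]
is insufficient. In particular, if $v\le V$, arbitrarily large margins are insufficient.
\end{theorem}
\begin{proof}
Scale so that $V=1$; then $v\le1+2\delta$. Put $a_k=R(128n^2\delta)^{-k}$ and $L_k=4\sqrt n\,a_k$. The formation $F_0$ is one obstacle. The formation $F_k$ consists of $2n$ copies of $F_{k-1}$, displaced from its center by $\pm L_k$ along the coordinate axes. Since $L_k\ge3L_{k-1}$, for $k\ge1$ its obstacles are at least $L_k/2>a_k$ from the center.

We show by induction that $F_k$ can force a collision once $y$ is within $a_k$ of its center. This is clear for $k=0$. For $k\ge1$, let this happen at time $0$, and define
\[
\tilde y(t)=y(0)+\frac{y(\max\{0,t-\tau\})-y(0)}{1+2\delta},\qquad\tau=a_{k-1}/4 .
\]
Its velocity $\upsilon$ has norm at most $1$, and $\|y(t)-\tilde y(t)\|\le2\tau+2\delta t$.

The copies of $F_{k-1}$ chase $\tilde y$ by Pshenichnyi's parallel pursuit \cite{pshenichnyi}. Let $\nu_i$ be the unit vector from $y(0)$ to the initial center of copy $i$. Translate that copy with the unit velocity $\upsilon-\lambda_i\nu_i$, where
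\[
\lambda_i=\upsilon^\top\nu_i+\sqrt{(\upsilon^\top\nu_i)^2+1-\|\upsilon\|^2}\ge0 .
\]
Its center then approaches $\tilde y$ at rate $\lambda_i$. Each $\nu_i$ is within $2a_k/L_k=1/(2\sqrt n)$ of the corresponding signed coordinate vector. So at almost every time some $i$ has $\upsilon^\top\nu_i\ge\|\upsilon\|/(2\sqrt n)$, and hence $\lambda_i\ge1/(2\sqrt n)$.

The initial distances add up to at most $4nL_k$. One center therefore meets $\tilde y$ by time $32n^2a_k$. It is then within $2\tau+64n^2\delta a_k=a_{k-1}$ of $y$, and the induction hypothesis applies.
\end{proof}

\section{Comparison and Discussion}
Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Order of the margin $D/R$, for $\rho\le R$ and fixed $n$ and $v/V$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Regime & Sufficient & Necessary\\
\hline
$v\le V$, $n_o\ge2n$ & none & unbounded\\
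$\delta=1-V/v>0$ small & $(2n_o)^{19/\sqrt\delta}$ & $n_o^{\Omega(\log(1/\delta))}$\\
$n=2$, $v\ge C_\varepsilon V$ & $n_o^{1+\varepsilon}$ & $n_o$\\
$n\ge3$, $v\ge C_0V$ & $n_o$ & $n_o/\mathrm{polylog}\,n_o$\\
\hline
\end{tabular}
\end{table}

Compared with \cite{source}, the hypotheses concern only the plant, the task and the environment, and never the generated tube. The tube always exists, obeys a speed limit and keeps its width. In return we assume a known obstacle speed bound and a margin; Section~5 shows that the margin cannot be dropped.

Compared with \cite{chernousko}, the room needed at an arbitrarily small speed advantage falls from exponential to polynomial. To our knowledge this bound is new, as are the linear bound for $n\ge3$ and its near converse, Theorem~\ref{thm:lower}. Regime (C) is a continuous counterpart of the grid game of \cite{bbns,gillott}. We state no result for the grid game itself.

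Three gaps remain. We do not know whether a linear margin suffices in the plane. For $n\ge3$ the two bounds differ by a polylogarithmic factor. For small $\delta$, the best exponent is located only between the orders $\log(1/\delta)$ and $\delta^{-1/2}$. In addition, the constants are very large and no experiments are reported, so the results are worst-case scaling laws rather than tuning rules.

\section{Conclusion}
A speed-limited tube can be generated in real time among $n_o$ slower, overlapping, adversarial obstacles, given a margin polynomial in $n_o$. At a large constant speed ratio in three or more dimensions, a linear margin suffices, and this is optimal up to a polylogarithmic factor. With a funnel controller, the tube gives prescribed-time guarantees for unknown pure-feedback systems under (T1) or (T2). Closing the three gaps above and reducing the constants are natural next steps.

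\end{document}
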